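# Hearing a Gaussian Mixture: What the Eigenvalues of Convolution Operators Determine

Claude

*Autonomous unpublished manuscript*

## Abstract

Data spectroscopy reads the parameters of a well separated Gaussian mixture from the eigenvalues and eigenfunctions of a Gaussian kernel operator. We ask what the eigenvalues alone determine when they are known on an interval of bandwidths.

For every finite Gaussian mixture with distinct means, in any dimension, we show that they determine the number of components, the weights, the configuration of the means and the eigenvalues of each covariance. They also determine the covariances on the smallest subspace $V$ that contains the differences of the means and is preserved by every covariance. If the covariances are proportional on $V^\perp$, the mixture is determined up to a rigid motion among all finite Gaussian mixtures.

This covers every mixture with a common covariance. It also covers every mixture with distinct means that is spherical, lies in the plane, or has means that affinely span the space. No general position or minimum separation is assumed.

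## 1. Introduction

A Gaussian mixture on $\mathbb R^d$ is a density $p=\sum_{g=1}^G\pi_gN(\mu_g,\Sigma_g)$ with positive weights, positive definite covariances and distinct components. Its parameters are usually estimated by likelihood or moment methods, and moments succeed even when the components overlap heavily [2, 10].

Shi, Belkin and Yu [12, 13] proposed a different approach, modeled on the identification of a substance by its spectral lines. It uses the operator

$$\mathcal G_p^\omega f(y)=\int e^{-\|x-y\|^2/2\omega^2}f(x)\,p(x)\,dx$$

on $L^2(p)$, whose spectrum is estimated by that of a kernel matrix [9]. For one Gaussian, the eigenvalues give the principal variances. For a mixture, their method uses eigenfunctions to assign eigenvalues to components, which requires the components to be far apart.

Their analogy raises a basic question: do the spectral lines themselves identify the mixture? Call $p$ and $p'$ *isospectral* if $\mathcal G_p^\omega$ and $\mathcal G_{p'}^\omega$ have the same eigenvalues, with multiplicities, for all $\omega$ in some open interval. Rigid motions preserve the spectrum, so identification can only be up to a rigid motion.

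Such questions often have negative answers, as Kac's question about drums does [7, 8]. Positive results typically assume general position. Generic point sets are determined by their distributions of distances [3]. The closest result to ours is due to Boutin, King and Walther [4], who treat mixtures with identity covariances and generic means. They use the law of the distance between two samples, which is equivalent to $\operatorname{tr}(\mathcal G_p^\omega)^2$ as a function of $\omega$. O'Hara [11] reconstructs classes of finite metric spaces from a one-parameter family of similarity spectra. For distance operators, Vershik and Petrov [15] ask whether the spectrum is a complete invariant on any rich class of spaces.

We prove uniqueness without general position. Call a subspace *invariant* if every $\Sigma_g$ preserves it, and let $V$ be the smallest invariant subspace containing all $\mu_g-\mu_h$. If the means are distinct, the spectrum determines everything except possibly the relative orientations of the covariances on $V^\perp$ (Theorem 1). If the covariances are also proportional on $V^\perp$, and in particular if $V=\mathbb R^d$, it determines the whole mixture (Theorem 2). The proof rests on three observations.

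**Observation 1. (Words)** The trace of $(\mathcal G_p^\omega)^m$ is a sum over cyclic words in the components. Each term carries the exponential of a rational function of the bandwidth. Terms with different exponents cannot cancel, however much the components overlap.

**Observation 2. (Layers)** A long word behaves like a layered medium on a circle, and we are free to design the medium. We insert thin layers that act as probes. They force an isospectral mixture to reproduce the medium on each summand of an orthogonal decomposition of $V$, though possibly with a different shift or reflection of the circle on each summand.

**Observation 3. (Entropy)** In a random medium, shifting the summands separately makes them independent. If this changes their joint law, it increases entropy, and the resulting words are too improbable to account for the trace.

The spread of the components is essential. Section 5 gives two noncongruent sets of seven points in $\mathbb R^3$ whose kernel matrices are cospectral at every bandwidth. By Theorem 2, arbitrarily small spherical Gaussian noise makes them distinguishable.

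Our results concern identifiability from exact eigenvalues. They do not give an efficient estimator, and they use more than one bandwidth.

Section 2 separates the words and Section 3 passes to layered media. Section 4 states and proves the main theorems. Section 5 gives examples and reduces the data to finitely many bandwidths.

## 2. Setting Up the Framework: Words and Traces

Until Section 5, $p$ has distinct means and $p'$ is any finite Gaussian mixture on $\mathbb R^d$ isospectral to $p$. Primes denote objects belonging to $p'$. Put $t=\omega^{-2}$ and $P_g=\Sigma_g^{-1}$.

If $\Sigma_g$ has eigenvalues $\sigma_1,\dots,\sigma_d$, the operator of $N(\mu_g,\Sigma_g)$ has eigenvalues $\lambda_g(t)\prod_jr_{\sigma_j}^{i_j}$ for integers $i_j\ge0$ [12, 16]. Here

$$\lambda_g(t)=\prod_j\frac{2}{1+\sqrt{1+4t\sigma_j}},\qquad r_\sigma+r_\sigma^{-1}=2+\frac1{t\sigma},\qquad 0<r_\sigma<1.$$

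Let $X_i$, $i\in\mathbb Z_m$, be independent samples from $p$, and write $S_m=\sum_i\|X_i-X_{i+1}\|^2=X^T\Delta X$. Conditioning on the word $w$ of component labels gives, for $m\ge2$,

$$\operatorname{tr}(\mathcal G_p^\omega)^m=\mathbb E\,e^{-tS_m/2}=\sum_w\pi_wD_w(t)^{-1/2}e^{-q_w(t)/2}.\tag{1}$$

In this formula $\pi_w=\prod_i\pi_{w_i}$, $D_w=\det(I+t\operatorname{diag}(\Sigma_{w_i})\Delta)$, and

$$q_w(t)=\min_x\sum_i\Big[t\|x_i-x_{i+1}\|^2+(x_i-\mu_{w_i})^TP_{w_i}(x_i-\mu_{w_i})\Big].$$

The function $q_w$ is rational, with

$$q_w(t)=t\sum_i\|\mu_{w_i}-\mu_{w_{i+1}}\|^2+O(t^2).\tag{2}$$

The traces are analytic in $t$, so $p$ and $p'$ have the same traces for all $t>0$.

A *run* is a maximal block of equal letters. If $w$ has $n$ runs, then for fixed $t$,

$$\log D_w^{-1/2}=\sum_i\log\lambda_{w_i}(t)+O(n).\tag{3}$$

Indeed, closing each run into its own cycle changes $\Delta$ by a matrix of bounded norm and rank $O(n)$. A constant word of length $m$ has $D_w^{-1/2}=\lambda_g^m\prod_j(1-r_{\sigma_j}^m)^{-1}$.

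**Lemma 1.** *For every $m\ge2$ and every rational function $q$, the sum $\sum_{w:\,q_w=q}\pi_wD_w^{-1/2}$ is the same for $p$ and $p'$.*

*Proof.* All exponents in (1) vanish at $t=0$, so distinct exponents have a nonconstant difference. Their exponentials are therefore linearly independent over the algebraic functions. To see this, divide a shortest relation by its first term and differentiate. This gives a shorter nontrivial relation, since the exponential of a nonconstant rational function is not algebraic. ∎

**Lemma 2.** *The means of $p'$ are distinct, $G'=G$, and $\sum_g\pi_g\lambda_g(t)=\sum_g\pi'_g\lambda'_g(t)$ for small $t>0$.*

*Proof.* In either mixture, group the components by their mean $c$. Let $\pi_c$ and $\bar\Sigma_c$ be the mass and covariance of a group, and put

$$h_c=\operatorname{tr}\bar\Sigma_c,\qquad f_c=\operatorname{tr}\bar\Sigma_c^2,\qquad v_c=\operatorname{Var}_c\|X-c\|^2.$$

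The exponent $q_w$ vanishes identically exactly when $w$ stays in one group. Lemma 1 with $q=0$ thus shows that $\sum_c\pi_c^m\,\mathbb E_cS_m^2$ is the same for both mixtures. Direct computation gives

$$\mathbb E_cS_m^2=4m^2h_c^2+4m(v_c+f_c)\quad(m\ge3),\qquad \mathbb E_cS_2^2=16h_c^2+8v_c+16f_c.$$

The sequences $m^j\pi^m$ are linearly independent. Hence the values $m\ge3$ determine $\sum\pi_c^2h_c^2$ and $\sum\pi_c^2(v_c+f_c)$, and then $m=2$ determines $\sum\pi_c^2(v_c-2f_c)$.

Averaging over the components of a group,

$$v_c-2f_c=2\,\mathbb E\operatorname{tr}(\Sigma_g-\bar\Sigma_c)^2+\operatorname{Var}(\operatorname{tr}\Sigma_g).$$

This is nonnegative and vanishes only for a group with one component. The sum vanishes for $p$, so the means of $p'$ are distinct.

The case $q=0$ now says that the union of the spectra of the weighted components is the same for $p$ and $p'$. As $t\to0$, the eigenvalues $\pi_g\lambda_g(t)$ tend to $\pi_g$ and all others tend to zero. This gives the remaining claims. ∎

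Fix a small $t_0>0$. Define probability vectors $\rho_g\propto\pi_g\lambda_g(t_0)$ and $\rho'_g\propto\pi'_g\lambda'_g(t_0)$. By Lemma 2 their normalizing constants agree.

## 3. Setting Up the Framework: Layered Media

A *profile* is a step function $\gamma$ from $\mathbb T=\mathbb R/\mathbb Z$ to the components of a mixture. Its finitely many discontinuities are *walls*, and the arcs between them are runs. Convergence of profiles means convergence almost everywhere with a bounded number of walls.

Let $\mathcal S$ be the set of all covariance eigenvalues of $p$ and $p'$. For $k=(k_\sigma)\in(0,\infty)^{\mathcal S}$, obtain $K_g$ from $\Sigma_g$ by replacing each eigenvalue $\sigma$ with $k_\sigma$. Put $A_g=K_g\Sigma_g^{1/2}$ and $B_g=K_g\Sigma_g^{-1/2}$. The *energy* of a profile is

$$\mathcal E_\gamma(k)=\min_{x\in H^1(\mathbb T;\mathbb R^d)}\int_{\mathbb T}\Big[\dot x^TA_\gamma^{-1}\dot x+(x-\mu_\gamma)^TB_\gamma(x-\mu_\gamma)\Big]du.$$

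It is unchanged by rigid motions of $\mathbb R^d$ and by isometries of $\mathbb T$. It is additive over an orthogonal decomposition into invariant subspaces.

### 3.1. Basic formulas

The minimizer solves $\dot x=A\phi$, $\dot\phi=B(x-\mu)$, with $\xi=(x,\phi)$ continuous. For a run of the letter $g$ of length $\ell$, put $Z=\Sigma_g^{-1/2}$ and $L=\ell K_g$. The run multiplies $(x-\mu_g,\phi)$ by

$$\begin{pmatrix}\cosh L&Z^{-1}\sinh L\\ Z\sinh L&\cosh L\end{pmatrix}.$$

If the end values of $x$ are $\mu_g+y_0$ and $\mu_g+y_1$, the run contributes

$$y_0^TZ\coth(L)\,y_0+y_1^TZ\coth(L)\,y_1-2y_0^TZ\operatorname{csch}(L)\,y_1\tag{4}$$

to the energy.

Let $T(u,v)$ be the transfer matrix of the homogeneous system from $v$ to $u$. The matrix $I-T(1,0)$ is invertible, since the quadratic part of the energy is positive definite. Integration by parts gives $\mathcal E=\sum_{\text{walls}}(\text{jump of }\mu)^T\phi$. Thus, for a given sequence of letters,

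$$\mathcal E=\frac{\text{a polynomial in the entries of the }Z^{\pm1}\text{ and }e^{\pm L}\text{ of the runs}}{\det(I-T(1,0))}.\tag{5}$$

These formulas apply to any commuting positive definite $Z$ and $L$. Formula (5) remains valid when some runs shrink to length zero.

If all $k_\sigma$ are equal and tend to infinity, (4) shows that the energy tends to

$$\sum_{\text{walls }g|h}(\mu_g-\mu_h)^T(\Sigma_g^{1/2}+\Sigma_h^{1/2})^{-1}(\mu_g-\mu_h).\tag{6}$$

We call each summand the *cost* of its wall. Its cost on an invariant subspace is obtained by projecting $\mu_g-\mu_h$ onto that subspace.

The symmetric operator $\begin{pmatrix}B&-\partial\\ \partial&-A\end{pmatrix}$ has Green matrix

$$\boldsymbol\Gamma(u,v)=T(u,v)\big(I-T(v+1,v)\big)^{-1}\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad v<u<v+1.$$

Its upper left block $\Gamma$ is the reproducing kernel of the form $\int\dot x^TA^{-1}\dot x+x^TBx$. When profiles converge, their energies converge, and $x$ and $\Gamma$ converge uniformly.

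The *standard choice* of $k$ is $k_\sigma=\kappa\sigma^{-1/2}$ with $\kappa>0$. It gives $A=\kappa I$ and $B=\kappa P$. Put $\bar P=\int P_\gamma$ and $\bar x=\bar P^{-1}\int P_\gamma\mu_\gamma$. Expanding the transfer matrices as $\kappa\to0$ gives

$$\xi\to(\bar x,0),\qquad \kappa\boldsymbol\Gamma(u,v)=\operatorname{diag}(\bar P^{-1},-I)+O(\kappa).\tag{7}$$

For any vector $\beta$, with $\delta=\operatorname{dist}(u,v)$, we also have

$$\kappa^{-1}\beta^T\big[\Gamma(u,u)+\Gamma(v,v)-2\Gamma(u,v)\big]\beta\;\longrightarrow\;\|\beta\|^2\delta(1-\delta).\tag{8}$$

This follows because the left side is $\sup_f\big[2\beta^T(f(u)-f(v))-\int\|\dot f\|^2-\kappa^2\int f^TPf\big]$.

### 3.2. From words to profiles

**Definition 1.** A profile $\gamma'$ of $p'$ is a *partner* of a profile $\gamma$ of $p$ if

$$\mathcal E_{\gamma'}(k)=\mathcal E_\gamma(k)\ \text{ for all }k,\qquad \int\log\rho'_{\gamma'}\ \ge\int\log\rho_\gamma.$$

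**Proposition 1.** *Every profile has a partner.*

We use the following consequence of a theorem of Brownawell and Masser [5]. Suppose $f_1+\dots+f_N=0$ in a function field of one variable over $\mathbb C$, no proper subsum vanishes, and all zeros and poles lie in a finite set $S$. Then the degrees of the ratios $f_i/f_j$ are bounded in terms of $N$, $|S|$ and the genus.

*Proof.* Let the runs of $\gamma$ have lengths $\ell_i$. Form words $w$ of length $m\to\infty$ with the same letters and with run lengths $n_i=m\ell_i+O(1)$.

By (2) and Lemma 2, a word $w'$ with $q'_{w'}=q_w$ has a bounded number of runs. There are therefore $m^{O(1)}$ such words. All terms in Lemma 1 are positive at $t_0$, so one of these words satisfies

$$\pi'_{w'}D'_{w'}(t_0)^{-1/2}\ge m^{-O(1)}\pi_wD_w(t_0)^{-1/2}.$$

Pass to a subsequence on which the runs of $w'$ have a fixed sequence of letters and $n'_i/m\to\ell'_i$. This defines $\gamma'$, and (3) gives the inequality in Definition 1.

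To compare energies, put $s=1/t$. Split each bond using $\|x-x'\|^2=\min_y(2\|x-y\|^2+2\|y-x'\|^2)$, and minimize over the site variables. One site then contributes (4) to $sq_w$, with

$$Z=2\tanh(\Theta_g/2),\qquad L=\Theta_g,\qquad\text{where }\cosh\Theta_g=I+sP_g/2.$$

A run of $n_i$ sites has $L=n_i\Theta_g$. The eigenvalues of $e^{-\Theta_g}$ are the $r_\sigma$. By (5), clearing denominators in $q_w=q'_{w'}$ gives

$$\sum_jc_j\prod_\sigma r_\sigma^{\,l_{j\sigma}(n,n')}=0.\tag{9}$$

Here the $l_{j\sigma}$ are integer linear forms, and the coefficients $c_j\in\mathbb C(s,(r_\sigma))$ do not depend on $m$.

Split (9) into minimal vanishing subsums, keeping the same splitting along a subsequence. The functions $1+4\sigma/s$ are multiplicatively independent modulo squares, so the $r_\sigma$ can be inverted independently by field automorphisms. Since $r_\sigma\sim\sigma/s$ at infinity, $\prod r_\sigma^{l_\sigma}$ has degree at least $\sum|l_\sigma|$. The quoted theorem therefore bounds the differences of exponents within each subsum. Dividing by $m$, we find that $l_{j\sigma}(\ell,\ell')$ is independent of $j$ within each subsum.

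Now fix one $m$ in the subsequence. Replace each $L_i=n_i\Theta_g$ by $n_i\Theta_g+\ell_iK_g$, and do likewise for $w'$. Each subsum is multiplied by a common factor, so the two energies remain equal.

The energy is homogeneous of degree one in the matrices $Z$. As $s\to0$, we have $\Theta_g\to0$ and $Z/\sqrt s\to\Sigma_g^{-1/2}$. Dividing by $\sqrt s$ and using (5) gives $\mathcal E_\gamma(k)=\mathcal E_{\gamma'}(k)$. ∎

## 4. Spectroscopic Identification of Gaussian Mixtures

**Theorem 1.** *Let $p$ be a Gaussian mixture on $\mathbb R^d$ with distinct means, and let $V$ be the smallest invariant subspace containing their differences. Let $p'$ be any finite Gaussian mixture on $\mathbb R^d$ isospectral to $p$. Then $G'=G$. After relabeling and a rigid motion of $p'$, for every $g$,*

$$\pi'_g=\pi_g,\qquad\mu'_g=\mu_g,\qquad\Sigma'_g|_V=\Sigma_g|_V,$$

*and $\Sigma'_g$ has the same eigenvalues as $\Sigma_g$.*

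**Theorem 2.** *Suppose in addition that the restrictions $\Sigma_g|_{V^\perp}$ are scalar multiples of one another, which is automatic when $\dim V\ge d-1$. Then $p'$ is the image of $p$ under a rigid motion.*

### 4.1. Choosing a decomposition

A *flag* of a mixture is built as follows. Start with $F_1=\mathbb R^d$. At step $j$, choose components $a_j,b_j$ such that the projection $J_j$ of $\mu_{b_j}-\mu_{a_j}$ onto $F_j$ is nonzero. Let $e_j$ be the cost of the wall $a_j|b_j$ on $F_j$. Let $E_j$ be the smallest invariant subspace containing $J_j$, and put $F_{j+1}=F_j\ominus E_j$. Stop when no such pair remains.

At the end $V=E_1\oplus\dots\oplus E_l$. The *signature* of the flag is

$$(e_1,-\dim E_1,\ \dots,\ e_l,-\dim E_l,\ +\infty).$$

Among the finitely many flags of $p$ and $p'$, choose one with lexicographically smallest signature. By Lemma 2 the hypotheses of Theorem 1 are symmetric, so we may assume that this flag belongs to $p$.

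**Definition 2.** A partner $\gamma'$ of $\gamma$ is a *$j$-partner* if $p'$ has a flag with two properties. Its signature agrees with the chosen one in the first $j$ steps. Moreover, for each $i\le j$ there are isometries $\tau_i(u)=c_i\pm u$ of $\mathbb T$ and $\iota_i:E_i\to E'_i$ such that, for almost every $u$, the affine map $\iota_i$ carries the $E_i$-marginal of the component $\gamma(u)$ to the $E'_i$-marginal of $\gamma'(\tau_i(u))$.

We will show by induction that every profile has an $l$-partner. The case $j=0$ is Proposition 1.

**Lemma 3.** *(a) A partner of a profile with $n$ walls has $O(n)$ walls. If $\gamma_\nu\to\gamma$, any sequence of $j$-partners of the $\gamma_\nu$ has a subsequence converging to a $j$-partner of $\gamma$.*

*(b) Suppose every profile has a $j$-partner. Let $\gamma_{z,\epsilon}$ have a fixed sequence of letters and wall positions affine in $(z,\epsilon)\in Q\times[0,\epsilon_0]$, where $Q$ is a box. On some full-dimensional simplex with a facet in $\{\epsilon=0\}$, one can choose $j$-partners with fixed letters, flag and signs, whose wall positions and offsets $c_i$ are affine in $(z,\epsilon)$. Runs of length zero are allowed.*

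*Proof.* (a) Partners have the same total cost (6), and every wall has positive cost because the means are distinct. This bounds the number of walls.

The existence of $\iota_i$ depends only on the set of pairs $(\gamma(u),\gamma'(\tau_i(u)))$ that occur, and it persists when that set shrinks. Pass to a subsequence with fixed discrete data and convergent positions and offsets. All conditions then pass to the limit.

(b) Fix the discrete data, for which there are finitely many choices. By (5), equality of energies says that $\sum_\nu c_\nu\exp(\sum_\sigma k_\sigma l_{\nu\sigma})=0$ for all $k$, where the $l_{\nu\sigma}$ are linear in the run lengths. This holds exactly when the terms split into groups with equal exponents and zero coefficient sum. The other conditions are also Boolean combinations of linear inequalities in the positions and offsets.

By (a), the admissible parameters thus form a finite union of compact convex polytopes. Their projections cover $Q\times[0,\epsilon_0]$, so one projection contains a simplex of the required kind. Lift its vertices to the polytope and interpolate. ∎

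For the next two subsections, fix $j\le l$ and assume that every profile has a $(j-1)$-partner. Drop the subscript $j$ from $a,b,J,e,E,F$, and put $\beta=P_bJ$. This vector also generates the invariant subspace $E$.

Given a $(j-1)$-partner, let $F'=(E'_1\oplus\dots\oplus E'_{j-1})^\perp$. Minimality of the signature has the following consequence.

> **(M)** A wall of $p'$ whose jump $J'$ in $F'$ is nonzero has cost at least $e$ on $F'$. If the cost equals $e$, the invariant subspace generated by $J'$ has dimension at most $\dim E$.

We call a subspace arising in the equality case *eligible*.

### 4.2. Probing with thin layers

The next lemma extracts values of the Green function from the energy alone.

**Lemma 4.** *Let $\gamma$ satisfy $\beta^T(\bar x-\mu_a)\ne0$, and let $u_1,\dots,u_R$ be interior points of runs of $a$. There are a $(j-1)$-partner $\gamma'$, an eligible subspace $E'$, a vector $\beta'\in E'$ and points $y_1,\dots,y_R$ such that, for the standard choice of $k$ and all $\kappa,r,s$,*

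$$\beta^T\Gamma(u_r,u_s)\beta=\beta'^T\Gamma'(y_r,y_s)\beta',\tag{10}$$

$$\beta^T(x(u_r)-\bar x)=\beta'^T(x'(y_r)-\bar x').\tag{11}$$

*Proof.* Let $N$ be a large multiple of $R$. In this proof, $C$ denotes constants independent of $N$.

Choose $N$ disjoint closed intervals in the interiors of the runs of $a$, with $N/R$ of them within $1/N$ of each $u_r$. Let $z_\nu$ range over the $\nu$-th interval. Obtain $\gamma_{z,\epsilon}$ by replacing $a$ with $b$ on every $[z_\nu,z_\nu+\epsilon]$.

Lemma 3(b) gives an affine family of $(j-1)$-partners $\gamma'_{z,\epsilon}$. The first $j-1$ summands contribute equally to the two energies. Hence the energy of $\gamma_{z,\epsilon}$ on $F$ equals that of $\gamma'_{z,\epsilon}$ on $F'$. For the rest of the proof, energies and means refer to these subspaces.

*Step 1. Defects.* Fix $z^0$ in the interior of the facet, such that walls which meet at $(z^0,0)$ meet at every $(z,0)$. A *defect* is a maximal group of walls with a common limit as $\epsilon\to0$. Its position is affine in $z$. The defects of $\gamma_{z,\epsilon}$ are the $N$ inserted layers. Those of $\gamma'_{z,\epsilon}$ are of three kinds.

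- An *edge* defect lies at a wall of $\gamma'_{z,0}$. There are at most $C$ of these, since $\gamma'_{z,0}$ is a partner of $\gamma$.
- A *neutral* defect lies inside a run, and the mean in $F'$ is constant across it. Since the full means are distinct, each of its walls has a nonzero jump in some $E'_i$ with $i<j$. Its position is therefore $c_i\pm z_\nu$, or $c_i$ plus a constant.
- A *charged* defect is any other. It has at least two walls with nonzero jump in $F'$, so by (M) it costs at least $2e$.

The total cost is $2Ne+O(1)$, so there are at most $N+C$ charged defects. Call a charged defect *simple* if it costs exactly $2e$.

*Step 2. Expansion in $\epsilon$.* The following applies to either family. The energy is the critical value of $\int2\phi^T\dot x+H_\gamma(\xi)$, where

$$H_g(\xi)=(x-\mu_g)^TB_g(x-\mu_g)-\phi^TA_g\phi.$$

Give each defect its own parameter $\epsilon_y$, where $y$ is its position. By (5) the energy is analytic in these parameters. To first order, a defect adds $\epsilon_yH^y(\xi(y))$ to the functional, where $H^y$ is a fixed linear combination of the $H_h$. Thus, when all parameters are zero,

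$$\frac{\partial\mathcal E}{\partial\epsilon_y}=H^y(\xi(y)),\qquad
\frac{\partial^2\mathcal E}{\partial\epsilon_y\,\partial\epsilon_{\tilde y}}=-\tfrac12\nabla H^y(\xi(y))^T\,\boldsymbol\Gamma(y,\tilde y)\,\nabla H^{\tilde y}(\xi(\tilde y))\quad(y\ne\tilde y).$$

For a defect inside a run of $g$, we have $H^y=\sum_h\alpha_h(H_h-H_g)$, where $\alpha_h\epsilon\ge0$ is the thickness of its layers of $h$. Define its *source* by

$$\beta_y=\sum_h\alpha_hB_h(\mu_h-\mu_g).$$

Then $H^y$ is the sum of $-2\beta_y^T(x-\mu_g)$, a constant, and a quadratic form in $(x-\mu_g,\phi)$.

Keep the unperturbed profile fixed and move $y$ within its run. Both $(x(y)-\mu_g,\phi(y))$ and $\boldsymbol\Gamma(y,\tilde y)$ are combinations of the functions $e^{\pm k_\sigma y}$. Call the frequencies $\pm k_\sigma$ *odd* and the frequencies $\pm k_\sigma\pm k_{\sigma'}$ *even*. The two derivatives above contain only these frequencies. The odd part of the first, and the part of the second that is odd in both variables, are

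$$-2\beta_y^T(x(y)-\mu_g)\qquad\text{and}\qquad-2\beta_y^T\Gamma(y,\tilde y)\beta_{\tilde y}.\tag{12}$$

By (5), a pure second derivative $\partial^2\mathcal E/\partial\epsilon_y^2$ is a finite sum of exponentials in $y$ alone.

The inserted layers have source $B_bJ$, and neutral defects have source zero. A simple defect has source $(\sum\alpha_hB'_h)J'$, where the sum is over the layers between its two jumps $\pm J'$. This vector is nonzero and lies in an eligible subspace.

*Step 3. Matching defects.* For a space $\Lambda$ of linear forms in $z$, let $S(\Lambda)$ be the union of the supports of those members with at most four nonzero coefficients. Choosing a basis among those members shows that $|S(\Lambda)|\le4\dim\Lambda$.

Restrict $z$ to the affine subspace through $z^0$ on which $\Lambda$ is constant. On it, exponentials of forms that differ modulo $\Lambda$ are linearly independent. Also, if two forms in at most two variables each agree modulo $\Lambda$, their coefficients agree outside $S(\Lambda)$.

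First let $\Lambda_0$ be spanned by the linear parts of the edge positions and of the offsets $c_i(z,0)$. Its dimension is at most $C$, and the restriction keeps $\gamma':=\gamma'_{z,0}$ fixed. The affine family does not depend on $k$, so we may take $k$ generic, outside a countable union of proper analytic subsets.

By (7) and the hypothesis on $\gamma$, the first expression in (12) is nonzero for each inserted layer. For $\nu\notin S(\Lambda_0)$, the coefficient of $\epsilon$ in the common energy therefore contains a term $e^{\pm k_\sigma z_\nu}$. Some defect $\mathcal D_\nu$ of the partner must supply it. Since $k$ is generic, its position is congruent modulo $\Lambda_0$ and constants to

$$\pm z_\nu\ \text{ (through an odd term)}\qquad\text{or}\qquad\pm z_\nu/2\ \text{ (through an even term)}.$$

In either case $\mathcal D_\nu$ is charged, and different indices give different defects. This accounts for all but $C$ of the charged defects. Wall costs take finitely many values, so the bound on the total cost also shows that all but $C$ of the $\mathcal D_\nu$ are simple.

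Add the linear parts of the remaining charged positions to $\Lambda_0$, obtaining $\Lambda_1$, and restrict $z$ accordingly. Now every defect position is congruent to a multiple of a single variable. Discard the indices in $S(\Lambda_1)$ and those for which $\mathcal D_\nu$ is not simple. For each remaining $\nu$, the defects attached to $z_\nu$ are $\mathcal D_\nu$ and possibly neutral defects of slope $\pm1$. A term involving two remaining variables can come only from a pair of defects attached to them.

Write $y_\nu$ for the position of $\mathcal D_\nu$ at $z^0$, and $\kappa\beta'_\nu$ for its source under the standard choice of $k$. We compare exponentials at generic $k$, evaluate at $z^0$, and extend to the standard choice by continuity.

If $\mathcal D_\nu$ and $\mathcal D_{\nu'}$ both have slope $\pm\frac12$, their doubly odd terms have no counterpart on either side. Hence $\beta_\nu'^T\Gamma'(y_\nu,y_{\nu'})\beta'_{\nu'}=0$. By (7), their sources are orthogonal with respect to $\bar P'^{-1}$. There are thus at most $d$ such indices, and we discard them.

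For the remaining indices the slopes are $\pm1$, and (12) gives

$$\beta^T\Gamma(z^0_\nu,z^0_{\nu'})\beta=\beta_\nu'^T\Gamma'(y_\nu,y_{\nu'})\beta'_{\nu'}\qquad(\nu\ne\nu').\tag{13}$$

It also shows that $\beta^Tx(z_\nu^0)-\beta_\nu'^Tx'(y_\nu)$ is independent of $\kappa$. By (7), this is (11) at these points, with $\beta'_\nu$ in place of $\beta'$.

*Step 4. Passing to the limit.* By (7) and (13), all off-diagonal entries of the Gram matrix $(\beta_\nu'^T\bar P'^{-1}\beta'_{\nu'})$ equal $c=\beta^T\bar P^{-1}\beta$. Subtracting the constant matrix with entries $c$ leaves a diagonal matrix of rank at most $d+1$. After discarding at most $d+1$ more indices, all entries equal $c$. The remaining $\beta'_\nu$ are then one vector $\beta'$, of bounded norm.

At least $N/R-C$ indices remain near each $u_r$. Choose two of them whose points $y_\nu$ are within $C/N$ of each other. Let $N\to\infty$ along a subsequence given by Lemma 3(a). We obtain (10) and (11), where the close pairs supply the case $r=s$. ∎

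### 4.3. From one direction to an invariant subspace

Lemma 4 observes the medium only in the direction $\beta$. We now build a small stack of layers that makes all of $E$ visible. The construction is an observability argument from linear systems theory. Its use to identify a medium is in the spirit of the boundary control method [1].

**Proposition 2.** *Every profile has a $j$-partner.*

*Proof.* We use the standard choice of $k$ and restrict to $E$. Put $n_0=2\dim E$.

*Step 1. A detector.* A layer of $h$ of length $\eta$ has transfer matrix $e^{\zeta X_h}$, where

$$\zeta=\kappa\eta,\qquad X_h=\begin{pmatrix}0&I\\P_h&0\end{pmatrix}.$$

The matrix $X_h$ is diagonalizable with real eigenvalues, so it is a polynomial in $e^{X_h}$. Also $X_h^2=\operatorname{diag}(P_h,P_h)$ and $(\beta^T,0)X_h=(0,\beta^T)$. Hence the row $(\beta^T,0)$ generates all of $(E\oplus E)^*$ under the algebra generated by the $e^{X_h}$. So does $(\beta^T,0)e^{X_a}$.

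We build a stack of layers of length $\eta$ with $n_0$ marked points, each lying between two layers of $a$. To each marked point associate the row $(\beta^T,0)T$, where $T$ is the transfer matrix from the entrance of the stack. By the preceding paragraph, we can repeatedly append a word followed by $aa$ so that the new row is independent of the earlier ones at $\zeta=1$.

The $n_0$ rows form an entire square matrix $\Xi(\zeta)$ with $\det\Xi\not\equiv0$. Fix $\zeta_0\in(0,1)$ such that $\Xi$ is invertible for $0<|\zeta|\le\zeta_0$.

*Step 2. Inserting detectors.* The quantity $\beta^T(\bar x-\mu_a)$ is a rational function of the letter frequencies, and it is positive for the constant profile $b$. By Lemma 3(a), it suffices to treat profiles $\gamma$ for which it is nonzero.

Choose $n\ge3$ points $v_1,\dots,v_n$ away from the walls. Overwrite $\gamma$ with a detector starting at each $v_i$. For small $\eta$, apply Lemma 4 to the resulting profile and all the marked points.

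By (7) and (10), $\|\beta'\|$ is bounded above and below. By (8), the map $u_r\mapsto y_r$ is bi-Lipschitz. These constants do not depend on $n$ or $\eta$. Thus the images of the points in detector $i$ lie within $C\eta$ of one of them, which we call $v'_i$. For small $\eta$ these arcs are disjoint.

Let $\Xi'_i(\zeta)$ have rows $(\beta'^T,0)T'(y_r,v'_i)$ on $E'\oplus E'$, with transfer along the short arc. It is entire and uniformly bounded for $|\zeta|\le1$. Put $W_i=\Xi^{-1}\Xi'_i$. For distinct $i,i'$, equation (10) becomes

$$\boldsymbol\Gamma(v_i,v_{i'})=W_i(\kappa\eta)\,\boldsymbol\Gamma'(v'_i,v'_{i'})\,W_{i'}(\kappa\eta)^T.\tag{14}$$

For small $\kappa$ the left side is invertible, by (7). Together with (M), this gives $\dim E'=\dim E$ and shows that the $W_i$ are invertible there.

*Step 3. The matrices $W_i$ have no pole.* Abbreviate the Green matrices in (14) by their indices. Then

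$$\boldsymbol\Gamma_{12}\boldsymbol\Gamma_{32}^{-1}\boldsymbol\Gamma_{31}=W_1\,\boldsymbol\Gamma'_{12}\boldsymbol\Gamma_{32}'^{-1}\boldsymbol\Gamma'_{31}\,W_1^T.$$

For fixed $\eta$, (7) turns this into

$$\operatorname{diag}(\bar P^{-1},-I)+O(\kappa)=W_1\big[\operatorname{diag}(\bar P'^{-1},-I)+O(\kappa)\big]W_1^T.$$

If a row of $W_1$ had a pole at zero, its leading coefficient would be a nonzero real null vector of the quadratic form $\operatorname{diag}(\bar P'^{-1},-I)$.

Put $\Pi=\operatorname{diag}(I,-I)$. Since $\Pi X_h\Pi=-X_h$, we have $W_1(-\zeta)=\Pi W_1(\zeta)\Pi$. Each row of each Laurent coefficient is therefore supported in just one of the two blocks. The form is definite on each block, so there is no such null vector. The same argument applies to every $W_i$.

Thus $W_i$ is holomorphic on $|\zeta|\le\zeta_0$ and uniformly bounded on the boundary circle. Cauchy's estimates give

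$$W_i(\zeta)=W_i(0)+O(\zeta),\qquad\|W_i(0)\|\le C,$$

uniformly in $\eta$. By parity, $W_i(0)$ is block diagonal. Write $U_i^T$ for its upper block. Equations (7) and (14) give $\bar P^{-1}=U_i^T\bar P'^{-1}U_{i'}$ for $i\ne i'$. Since $n\ge3$, all $U_i$ equal one invertible map $U:E\to E'$.

*Step 4. The means.* Put $\tilde\xi=(x-\bar x,\phi)$. Solving the inhomogeneous system across detector $i$ and its image turns (11) into

$$\tilde\xi(v_i)=W_i(\kappa\eta)\,\tilde\xi'(v'_i)+\chi_i(\kappa\eta).$$

Here $\chi_i$ is $\Xi^{-1}$ times an entire function that is uniformly bounded on the unit disc. By (7), $\tilde\xi$ and $\tilde\xi'$ tend to zero with $\kappa$. So $\chi_i$ is holomorphic at zero and vanishes there, and Cauchy's estimates give $\chi_i(\zeta)=O(\zeta)$ uniformly in $\eta$.

*Step 5. Removing the detectors.* Let $\eta\to0$, and then let the points $v_i$ exhaust a dense set, passing to subsequences by Lemma 3(a). We obtain a $(j-1)$-partner $\gamma'$ of $\gamma$, an invertible $U:E\to E'$ and a bi-Lipschitz map $\tau:\mathbb T\to\mathbb T$, which is necessarily onto. For all $\kappa,u,v$ they satisfy

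$$\Gamma(u,v)=U^T\Gamma'(\tau(u),\tau(v))U,\qquad x(u)-\bar x=U^T\big(x'(\tau(u))-\bar x'\big).$$

A reproducing kernel determines its norm. Hence $f\mapsto U^Tf\circ\tau$ carries the form $\int\kappa^{-1}\|\dot f\|^2+\kappa f^TP'f$ to the corresponding form for $\gamma$, for every $\kappa$.

The derivative terms give $|\dot\tau|\,UU^T=I$ almost everywhere. So $|\dot\tau|$ is constant, hence equal to one, and $U$ is orthogonal. The other terms give $P'\circ\tau=UPU^T$. Finally, the equation $\ddot x=\kappa^2P(x-\mu)$ gives $\mu'\circ\tau-\bar x'=U(\mu-\bar x)$.

The subspace $E'$ continues the flag of $p'$ with cost $e$ and dimension $\dim E$. Therefore $\gamma'$ is a $j$-partner. ∎

### 4.4. Aligning the summands

*Proof of Theorem 1.* By induction, every profile has an $l$-partner. By minimality of the signature, the corresponding flag of $p'$ also ends after $l$ steps. Since means are distinct, a component of either mixture is determined by its $l$ marginals. We regard $\rho$ and $\rho'$ as laws of these $l$-tuples. For a partition $\mathcal P$ of $\{1,\dots,l\}$, let $\rho_{\mathcal P}$ be the product of the marginals of $\rho$ on its blocks.

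Divide $\mathbb T$ into $n$ equal cells and fill them with independent letters $g_i$ of law $\rho$. Given signs $\varepsilon_j$ and shifts $o_j\in\mathbb Z_n$, consider the empirical law over $i\in\mathbb Z_n$ of

$$\big(\text{the }E_j\text{-marginal of }g_{\varepsilon_ji+o_j}\big)_{j=1}^l.\tag{15}$$

Its expectation is $\rho_{\mathcal P}+O(1/n)$, where $\mathcal P$ groups the indices with equal $(\varepsilon_j,o_j)$. Each letter affects at most $l$ terms, and there are only $(2n)^l$ choices of signs and shifts. The bounded differences inequality therefore gives profiles $\gamma_n$ for which all these empirical laws are $\rho_{\mathcal P}+o(1)$. In particular $\int\log\rho_{\gamma_n}\to-\operatorname{Ent}(\rho)$, where $\operatorname{Ent}$ denotes Shannon entropy.

Let $\gamma'_n$ be an $l$-partner of $\gamma_n$. For almost every $\theta\in(0,1)$, its letters at the points $(i+\theta)/n$ are the images of tuples of the form (15) under $\iota=\bigoplus_j\iota_j$. Choose such a $\theta$ for which the average of $\log\rho'$ over these points is at least $\int\log\rho'_{\gamma'_n}$.

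Along a subsequence, the flag, the partition and the action of $\iota$ on the marginals are fixed. In the limit, $\iota\rho_{\mathcal P}$ is supported on the components of $p'$. The inequality in Definition 1 gives

$$-\operatorname{Ent}(\rho)\ \le\ \sum_h(\iota\rho_{\mathcal P})_h\log\rho'_h\ =\ -\operatorname{Ent}(\rho_{\mathcal P})-\operatorname{KL}(\iota\rho_{\mathcal P}\,\|\,\rho').$$

But $\operatorname{Ent}(\rho_{\mathcal P})\ge\operatorname{Ent}(\rho)$, with equality only if $\rho_{\mathcal P}=\rho$. Hence $\rho_{\mathcal P}=\rho$ and $\iota\rho=\rho'$.

So the isometry $\iota:V\to V'$ matches the marginals of the components bijectively, and matched components satisfy

$$\pi_g\lambda_g(t_0)=\pi'_g\lambda'_g(t_0).$$

This argument applies to every small $t_0$. One of the finitely many bijections occurs for uncountably many $t_0$, so for that bijection the last identity holds for all $t$ by analyticity. At $t=0$ it gives $\pi_g=\pi'_g$.

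The Taylor coefficients of $\log\lambda_g(t)$ are nonzero multiples of $\operatorname{tr}\Sigma_g^m$, $m\ge1$. Hence $\Sigma_g$ and $\Sigma'_g$ have the same eigenvalues. Finally, the means of $p$ have a common projection onto $V^\perp$, and likewise for $p'$. Thus $\iota$ extends to a rigid motion of $\mathbb R^d$ that matches the means. ∎

*Proof of Theorem 2.* Align the mixtures as in Theorem 1. Let $C_g$ and $C'_g$ be the covariances restricted to $V^\perp$. Summing Lemma 1 over $q$ with $m=2$ shows that

$$\sum_{g,h}\pi_g\pi_h\det\big(I+2t(\Sigma_g+\Sigma_h)\big)^{-1/2}$$

is the same for both mixtures. The coefficient of $t^2$ in $\det(I+2tM)^{-1/2}$ is $\frac12(\operatorname{tr}M)^2+\operatorname{tr}M^2$. Cancel the terms that Theorem 1 already shows to be equal. In the Frobenius norm, what remains gives

$$\Big\|\sum_g\pi_gC'_g\Big\|=\Big\|\sum_g\pi_gC_g\Big\|=\sum_g\pi_g\|C_g\|=\sum_g\pi_g\|C'_g\|.$$

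The middle equality uses proportionality. Equality in the triangle inequality forces the $C'_g$ to be proportional too, with the same ratios. Since $C'_1$ and $C_1$ have the same eigenvalues, one orthogonal map of $V^\perp$ carries every $C'_g$ to $C_g$. Applying it about the common projection of the means completes the proof. ∎

## 5. Examples and Consequences

**Standard models.** Theorem 2 determines each of the following up to a rigid motion, among all finite Gaussian mixtures of the same dimension:

- every mixture with a common covariance, which need not be known;
- every mixture of spherical Gaussians with distinct means and arbitrary variances;
- every mixture with arbitrary covariances and distinct means whose affine span has dimension at least $d-1$;
- every mixture with distinct means whose covariances have no common proper nonzero invariant subspace;
- every mixture with distinct means on the line or in the plane.

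**Positive covariance is needed.** Let $\mathcal T=\{x\in\{\pm1\}^3:x_1x_2x_3=1\}$ and $\mathcal Y=\{(10,0,0),(0,20,0),(0,0,30)\}$. A congruence from $\mathcal T\cup\mathcal Y$ to $(-\mathcal T)\cup\mathcal Y$ would carry one tetrahedron to the other. It would then fix the origin and each point of $\mathcal Y$, so it would be the identity. Hence the two sets are not congruent.

Index both tetrahedra by $x\in\mathcal T$. For any radial kernel, their diagonal blocks are the same combination of $I$ and $\mathbf{11}^T$. The column linking the tetrahedron to the $i$-th point of $\mathcal Y$ has the form $a_i+b_ix_i$ in one matrix and $a_i-b_ix_i$ in the other. The orthogonal matrix $\frac12\mathbf{11}^T-I$ exchanges these columns and commutes with the diagonal block. This is the switching of Godsil and McKay [6].

The uniform distributions on the two sets are therefore isospectral. By Theorem 2, their convolutions with $N(0,\sigma^2I)$ are not isospectral for any $\sigma>0$.

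**Finitely many bandwidths.** Once the number of components is bounded, a finite set of bandwidths serves all mixtures at once.

**Corollary 1.** *Fix $G$ and $d$. For almost every choice of $G(d+1)(d+2)-1$ bandwidths, any two mixtures on $\mathbb R^d$ with at most $G$ components and equal spectra at those bandwidths are isospectral. Theorems 1 and 2 then apply under their respective hypotheses.*

*Proof.* Allowing repeated components, these mixtures are parametrized by an analytic manifold of dimension $D=G(d+1)(d+2)/2-1$. For $t>0$ and $0<z<\frac12$, put

$$\Phi(p;t,z)=\sum_{m\ge2}z^m\operatorname{tr}(\mathcal G_p^\omega)^m.$$

This function is jointly analytic. Indeed, for nearby complex parameters the density has $L^1$ norm below $\frac32$ and the kernel has modulus at most one.

Sontag's theorem [14] concerns an analytic function of a $D$-dimensional parameter and of an experiment ranging over a connected analytic manifold. It states that almost every $2D+1$ experiments distinguish all pairs of parameters that any experiment distinguishes. Apply it to $\Phi$, with experiments $(t,z)$, and use Fubini's theorem. Equal spectra at the chosen bandwidths then imply that the two functions $\Phi$ coincide, so all traces agree. ∎

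The eigenvalues of sample kernel matrices converge to those of $\mathcal G_p^\omega$ [9]. For mixtures covered by Theorem 2 and Corollary 1, the distance between the sample spectra at these bandwidths therefore tends to zero exactly when the two populations are congruent. Computing this distance requires neither fitting a mixture nor aligning the samples.

## 6. Conclusion

For a Gaussian mixture with distinct means, the eigenvalues of its convolution operators over an interval of bandwidths determine the weights, the means and the covariances on $V$, up to a rigid motion. They determine the whole mixture when the covariances are proportional on $V^\perp$. Neither overlap nor special position of the components prevents this.

Three cases remain open: components that share a mean, the orientation of nonproportional covariances on $V^\perp$, and uniqueness for every mixture at one prescribed bandwidth. It would also be useful to have quantitative stability bounds, as a step toward estimators based on eigenvalues alone.
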